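# Giving Up at the Right Rate: Optimal Recovery of Simple Models from Noisy Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Logistic regression and boosted stumps are valued because their probabilities and odds ratios can be read. Non-convex losses that "give up" on suspicious examples have been proposed to protect these quantities from label noise. We determine how much protection is possible. Let the clean labels follow a logistic model over an arbitrary covariate distribution, and let each label be flipped with a probability at most $p$ that may depend on the example and its class. We construct an explicit margin-based loss whose stationary points all recover the clean probabilities to mean absolute error $p/(1-p)$, whatever the dimension and the size of the coefficients. The same error is attainable for every known monotone link, in time polynomial in the dimension and in the logarithm of the coefficient norm. The constant is exact: for $p\le 1/3$, no efficient statistical query algorithm improves on it, although unlimited computation achieves half of it. For an unknown link we attain $3p/(2(1-p))$, which is optimal in the same sense to first order in $p$.

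## 1 INTRODUCTION

A clinician who fits a logistic model usually wants more than a classifier. The fitted probabilities are reported as risks, and the coefficients as log odds ratios. Yet the labels behind such models are often self-reported, and the chance of a wrong label varies between people and between classes in ways that nobody has measured.

Convex losses are fragile even under uniform label noise (Long and Servedio, 2010). Sypherd et al. (2023) proposed training simple models with the $\alpha$-loss, which for $\alpha>1$ gives up on badly misclassified examples. Their theorems concern the Long–Servedio dataset and the size of the noisy gradient. On a COVID-19 survey they also observed that $\alpha>1$ keeps the fitted model close to the one obtained from clean labels. This raises two questions. Can a loss be *guaranteed* to return the clean model, for every covariate distribution and every bounded noise pattern? How close can any efficient method come?

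We answer both. Let $p$ bound the flip probabilities, put $\zeta=p/(2(1-p))$, and measure mean absolute error against the clean probabilities. Up to an arbitrarily small additive term, the answer is as follows. The statistical query (SQ) lower bounds hold for $p\le1/3$.

| Learner | Error achieved | Lower bound |
|---|---|---|
| Unlimited time | $\zeta$ | $\zeta$ |
| Polynomial time, known link | $2\zeta$ | $2\zeta$ (SQ, logistic link) |
| Polynomial time, unknown link | $3\zeta$ | $(3-4p)\zeta$ (SQ) |

The paper makes four contributions.

1. We introduce the *window loss*, whose rate of giving up is dictated by the link and by $p$. Every stationary point of its risk has error at most $2\zeta$ (Theorem 2), and this leads to bounds on the coefficients (Corollary 1). In contrast, the risk of every $\alpha$-loss with $\alpha<\infty$ can have a local minimum with error close to $1/2$ (Proposition 1).
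2. We reach error $2\zeta+\varepsilon$ with a booster (Theorem 1), and with a linear learner whose cost is only logarithmic in the coefficient norm (Theorem 3). Both return a simple model of the original form.
3. For an unknown monotone link we reach $3\zeta+\varepsilon$, and $O(\zeta)+\varepsilon$ with a predictor that is itself a single-index model (Theorem 4).
4. We prove the lower bounds in the table (Proposition 2 and Theorem 5).

### 1.1 Related Work

**Robust Generalized Linear Models** Bounded losses for logistic regression are classical (Bianco and Yohai, 1996). Efficient robust estimators tolerate stronger corruptions than ours, but they assume moment, sub-Gaussian or Gaussian conditions on the covariates (Prasad et al., 2020; Awasthi et al., 2022; Wang et al., 2025). Distribution-free results cover well-specified models (Kakade et al., 2011), noise that depends only on the clean score (Menon et al., 2016), and corruptions independent of the covariates (Diakonikolas et al., 2023). The agnostic bounds of Gollakota et al. (2023) grow with the coefficient norm. Chen et al. (2021) removed that dependence for *linear* regression with contaminated responses. We know of no earlier efficient guarantee of this kind for logistic regression. Li et al. (2026) study the statistical side of $L_1$ estimation under misspecification.

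**Massart Noise** Halfspaces can be learned efficiently to noisy misclassification error $p+\varepsilon$ (Diakonikolas et al., 2019), also by proper learners (Chen et al., 2020). This implies clean error about $p/(1-p)$, which is our bound in the limit of a step link. Chen et al. (2020) and Chandrasekaran et al. (2024) treat generalized linear models too, but they bound misclassification error and do not recover probabilities. The tails of our loss agree with the inverse-margin weights of Chandrasekaran et al. (2024) and Diakonikolas and Zarifis (2024). Our hard instances build on those of Diakonikolas and Kane (2022) and Nasser and Tiegel (2022).

**Algorithmic Tools** The window loss is a reweighted and recentered matching loss (Auer et al., 1996). Our booster takes Frank–Wolfe steps (Mason et al., 2000; Lacoste-Julien, 2016). We also adapt perceptron rescaling (Dunagan and Vempala, 2008; Dadush et al., 2020) and defensive forecasting (Vovk et al., 2005), which we use to obtain a form of multicalibration (Hébert-Johnson et al., 2018). The idea of distilling a proper model from its disagreements with a teacher is due to Chen et al. (2020).

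## 2 PRELIMINARIES

### 2.1 Setup

A *link* is a nondecreasing, 1-Lipschitz function $g:\mathbb R\to[0,1]$. The main example is $\sigma(z)=1/(1+e^{-z})$. The covariate $X$ has an arbitrary distribution on the Euclidean unit ball of $\mathbb R^d$. The clean label $Y\in\{-1,+1\}$ satisfies
$$\mathbb P(Y=1\mid X=x)=s(x):=g(\langle\theta^*,x\rangle),\qquad\|\theta^*\|\le r,$$
where $r\ge2$. Larger covariates and steeper links are absorbed into $r$.

We observe $\tilde Y$, obtained by flipping $Y$ with an unknown probability $p(X,Y)\le p$. The bounds $r$ and $p\in(0,1/2)$ are known. The error of a predictor $f$ is
$$\operatorname{err}(f):=\mathbb E|f(X)-s(X)|,$$
and $\operatorname{err}(\theta)$ denotes the error of $g(\langle\theta,\cdot\rangle)$.

The possible values of $\mathbb P(\tilde Y=1\mid X=x)$ form exactly the interval $[(1-p)s(x),\,(1-p)s(x)+p]$. We recenter the label by the correction of Natarajan et al. (2013) at rate $p/2$:
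$$V:=\frac12+\frac{\tilde Y}{2(1-p)}\in\{-\zeta,1+\zeta\},\qquad\mu(x):=\mathbb E[V\mid X=x].$$
The noise model is then *equivalent* to
$$|\mu(x)-s(x)|\le\zeta\quad\text{for all }x.\tag{1}$$
Theorems 2–4 use only (1) and $V\in[-\frac12,\frac32]$. They therefore also cover bounded regression with a model that is misspecified by $\zeta$ in the supremum norm.

### 2.2 Margin-Based $\alpha$-loss

The $\alpha$-loss of a margin $z$ is $\tilde l^\alpha(z)=\frac{\alpha}{\alpha-1}(1-\sigma(z)^{1-1/\alpha})$, with the logistic loss at $\alpha=1$. The probability it assigns to a score $z$ is $\sigma(z/\alpha)$.

**Proposition 1.** *For every $\alpha\in(0,\infty)$, $p\in(0,1/2)$ and $\varepsilon\in(0,1)$, there is a one-dimensional logistic model with uniform flip probability $p$ whose noisy $\alpha$-risk has a local minimum with error at least $1/2-\varepsilon$. For $\alpha\le1$ this minimum is global.*

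The proof (Appendix A.1) uses the mechanism of Long and Servedio: a few noisy examples of large margin fix the scale of the whole model.

### 2.3 The Window Loss

**Definition 1.** Let $g:\mathbb R\to\mathbb R$ be nondecreasing and 1-Lipschitz, and let $2\zeta\le\rho<\sup g-\inf g$. The *window* at $z$ has half-width and mid-level
$$\tau(z):=\min\{t>0:\ g(z+t)-g(z-t)=\rho\},\qquad a(z):=\frac{g(z+\tau(z))+g(z-\tau(z))}2.$$
The *window loss* is
$$\ell(z,v):=\int_0^z\frac{a(t)-v}{\tau(t)}\,dt.$$
We write $\delta:=\rho/2-\zeta\ge0$.

Thus an example is discounted by the distance over which the link rises by $\rho$. For $g=\sigma$ the loss is margin-based, $\ell(z,V)=\tilde l(\tilde Yz)$, with
$$-\tilde l'(z)=\frac{\sigma(\tau(z)-z)-\delta}{\tau(z)},\qquad\tau(z)=\operatorname{artanh}\rho+\operatorname{arsinh}\frac{\rho\cosh z}{\sqrt{1-\rho^2}}.\tag{2}$$

Take $\rho=2\zeta=p/(1-p)$, so that $\delta=0$. For fixed $z$ and $p\to0$, the function $\rho\tilde l'$ tends to the derivative of $\sigma(-z)^2$, the Savage loss (Masnadi-Shirazi and Vasconcelos, 2009). For fixed $p$, the weight (2) behaves like $1/|z|$ as $z\to-\infty$ and like $\rho/z$ as $z\to+\infty$. So the loss gives up exponentially fast at first, and only harmonically once the predicted probability is within about $p$ of $0$ or $1$.

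All our algorithms rest on the next lemma, proved with (2) in Appendix A.2.

**Lemma 1.** *(a) The functions $\tau$ and $a$ are 1-Lipschitz, $a$ is nondecreasing, $\tau\ge\rho/2$, and $|a-g|\le\rho/2$.*

*(b) Let $z,z^*,\mu\in\mathbb R$ satisfy $|\mu-g(z^*)|\le\zeta$, and put $u=(z^*-z)/\tau(z)$. Then*
$$(\mu-a(z))\,u\ \ge\ |g(z^*)-g(z)|-\rho+\delta|u|.\tag{3}$$

The left side is the rate at which the expected loss falls when the score moves from $z$ toward the truth $z^*$. Noise can reverse this pull only when $z^*$ lies inside the window. Dividing by $\tau$ caps the damage that such examples can do.

## 3 ROBUSTNESS FOR BOOSTING

Let $\mathcal H$ be a finite class of $[-1,1]$-valued weak hypotheses on any domain, closed under negation. In this section $s=\sigma\circ H^*$ for some $H^*\in r\cdot\operatorname{conv}(\mathcal H)$. With decision stumps, this is an additive logistic model. Take $\rho=p/(1-p)$.

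**Algorithm 1** (window booster). Given $(x^i,\tilde y^i)_{i\le m}$ and $\varepsilon\in(0,1)$, set $H_0=0$ and $\eta=\varepsilon\rho^2/(40r^2)$. For $t=1,2,\dots$:

1. Set $D_t(i)=-\tilde l'(\tilde y^iH_{t-1}(x^i))$, using (2).
2. Find $h_t\in\mathcal H$ maximizing $\sum_iD_t(i)\,\tilde y^ih(x^i)$.
3. If $\frac1m\sum_iD_t(i)\,\tilde y^i\,(rh_t(x^i)-H_{t-1}(x^i))\le\varepsilon$, return $H_{t-1}$.
4. Set $H_t=(1-\eta)H_{t-1}+\eta rh_t$.

**Theorem 1.** *Algorithm 1 makes at most $320r^3\rho^{-3}\varepsilon^{-2}$ updates. There is an absolute constant $C$ such that, on $m\ge Cr^4\rho^{-4}\varepsilon^{-2}\log(2|\mathcal H|/\beta)$ independent examples, its output $H$ satisfies*
$$\operatorname{err}(\sigma\circ H)\le\frac p{1-p}+2\varepsilon$$
*with probability at least $1-\beta$.*

The proof is in Appendix A.3. The stopping test certifies the error, so no global optimum is needed.

## 4 ROBUSTNESS FOR LINEAR MODELS

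### 4.1 Every Stationary Point Is Accurate

Let $R(\theta):=\mathbb E\,\ell(\langle\theta,X\rangle,V)$. Call $\hat\theta$ *stationary* if $\langle\nabla R(\hat\theta),\theta-\hat\theta\rangle\ge0$ whenever $\|\theta\|\le r$. This includes all zeros of the gradient and all local minima over the ball.

**Theorem 2.** *For every link, every $\rho$ as in Definition 1, and every $\theta\in\mathbb R^d$,*
$$\operatorname{err}(\theta)+\delta\,\mathbb E\frac{|\langle\theta^*-\theta,X\rangle|}{\tau(\langle\theta,X\rangle)}\ \le\ \rho+\langle\nabla R(\theta),\theta-\theta^*\rangle.\tag{4}$$
*In particular, for $\rho=2\zeta$ every stationary point has error at most $p/(1-p)$.*

If the link varies by at most $\rho$, then every $\theta$ has error at most $\rho$. So the restriction in Definition 1 loses nothing.

**Corollary 1.** *Let $g=\sigma$, and let $\hat\theta$ be stationary.*

*(a) If $p\le1/5$ and $\rho=4\zeta$, then*
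$$\mathbb E\big[\sigma'(\langle\hat\theta,X\rangle)\,|\langle\theta^*-\hat\theta,X\rangle|\big]\le6p.$$

*(b) Suppose that $\mathbb P(|\langle v,X\rangle|\ge c,\ |\langle\theta^*,X\rangle|\le1)\ge\kappa$ for every unit vector $v$, and that $\rho<\kappa/10$. Then $\|\hat\theta-\theta^*\|\le10\rho/(c\kappa)$.*

Both results are proved in Appendix A.4. Part (a) places the clean log odds ratios in a convex region determined by the fitted model and the unlabeled distribution, with no assumption on the design. Part (b) says that if a constant fraction of the population is informative, then the coefficient error is $O(p)$, however much leverage the other examples have.

### 4.2 Large Coefficients

Gradient methods find an approximately stationary point in time polynomial in $r$. But $r$ is very large on data like that of Long and Servedio, where the examples have widely different scales. The next theorem removes this cost. We count real arithmetic operations, and evaluations of $\tau$ and $a$ for a known link, at unit cost.

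**Theorem 3.** *For every known link and $\varepsilon\in(0,1)$, an algorithm using $\tilde O(d^3\varepsilon^{-6}\log r)$ examples and $\operatorname{poly}(d,1/\varepsilon,\log r)$ operations returns $\hat\theta\in\mathbb R^d$ with*
$$\mathbb E\operatorname{err}(\hat\theta)\le\frac p{1-p}+\varepsilon.$$

The algorithm (Appendix A.5) runs clipped stochastic gradient descent on the window loss inside an ellipsoid. If clipping is rare, the iterates are accurate. If it is frequent, the term $\delta|u|$ in (3) confines $\theta^*$ to a smaller ellipsoid.

### 4.3 Unknown Links

**Theorem 4.** *Suppose that the link is unknown, and let $\varepsilon\in(0,1)$.*

*(a) An algorithm using $\operatorname{poly}(d,1/\varepsilon,\log r)$ examples and operations returns an efficiently computable $f$ with $\mathbb E\operatorname{err}(f)\le3\zeta+\varepsilon$.*

*(b) An algorithm using $\operatorname{poly}(d,1/\varepsilon,r)$ examples and operations returns a vector $\hat\theta$ and a nondecreasing $\hat g$ with $\mathbb E\operatorname{err}(\hat g(\langle\hat\theta,\cdot\rangle))\le19\zeta+\varepsilon$.*

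Here the windows of the true link appear only in the analysis (Appendices A.5 and A.6).

## 5 OPTIMALITY

We first set computation aside.

**Proposition 2.** *Whether or not the link is known, expected error $\zeta+\varepsilon$ is achievable from $\operatorname{poly}(d,1/\varepsilon,\log r)$ examples. For $r\ge\log\frac{1+2\zeta}{1-2\zeta}$, no method guarantees expected error below $\zeta$, even for the logistic link.*

An SQ algorithm (Kearns, 1998) sees the data only through expectations $\mathbb E\,\phi(X,\tilde Y)$ with $|\phi|\le1$, each reported to within a given tolerance. Gradient methods on any loss with polynomially bounded gradients are of this type.

**Theorem 5.** *Fix $p\in(0,1/3]$ and $\varepsilon>0$. There is $c>0$ such that the following holds for all large $d$, with $r=d$ and*
$$Q=\exp\!\big(c(\log d/\log\log d)^2\big).$$
*Consider an SQ algorithm that makes at most $Q$ queries of tolerance at least $1/Q$ and outputs an arbitrary predictor.*

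*(a) On some logistic instance, its expected error is at least $2\zeta-\varepsilon$.*

*(b) If the link is unknown, then on some instance its expected error is at least $(3-4p)\zeta-\varepsilon$.*

The proofs are in Appendices A.7 and A.8. In (a), a fraction $2\zeta$ of the population has risk near $1$ and the rest has risk near $0$. The noise makes the labels look independent of $X$ to every efficient query algorithm. In (b), the learner also cannot tell whether the hidden group lies above or below the rest.

## 6 CONCLUSION

Giving up can protect the probabilities and coefficients of a simple model on every covariate distribution, provided that its rate is matched to the link. The window loss does this at all of its stationary points, and its error $p/(1-p)$ cannot be improved by efficient statistical queries.

Several limitations remain. The method needs an upper bound on the noise, and the computational lower bound is specific to the SQ model. For unknown links there is a second-order gap of $4p\zeta$. We have not optimized the constant $19$ or the sample bounds, and we have not tested the loss empirically.

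## Appendix A: Proofs

Where convenient, we prove a bound with $O(\varepsilon)$ in place of $\varepsilon$ and assume that $1/\varepsilon$ is an integer. Rescaling $\varepsilon$ gives the stated result.

### A.1 Proof of Proposition 1

Let $X=1$ with probability $\varepsilon$ and $X=\gamma$ otherwise, and let $\theta^*=\gamma^{-2}$. As $\gamma\to0$, both clean probabilities tend to $1$. The noisy $\alpha$-risk converges uniformly on compact sets to
$$(1-\varepsilon)\tilde l^\alpha(0)+\varepsilon\big[(1-p)\tilde l^\alpha(\theta)+p\,\tilde l^\alpha(-\theta)\big].$$
The bracket has derivative $\sigma'(\theta)\big[p\,\sigma(-\theta)^{-1/\alpha}-(1-p)\sigma(\theta)^{-1/\alpha}\big]$. This changes sign once, from negative to positive, at $\theta_0=\alpha\log\frac{1-p}p$.

Hence, for small $\gamma$, the risk has a local minimum within distance $1$ of $\theta_0$. It is global for $\alpha\le1$, where the loss is convex. Its prediction at $X=\gamma$ tends to $1/2$, so its error is at least $(1-\varepsilon)/2-o(1)$. ∎

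### A.2 Proof of Lemma 1 and Formula (2)

(a) The interval of half-width $\tau(z)+|z-z'|$ around $z'$ contains the window at $z$. So $\tau(z')\le\tau(z)+|z-z'|$, and $\tau$ is 1-Lipschitz. Both maps $z\mapsto z\pm\tau(z)$ are therefore nondecreasing, and their sum is $2z$. It follows that $a$ is nondecreasing and 1-Lipschitz. The Lipschitz property of $g$ gives $\rho\le2\tau$. Finally, $g(z)$ lies between the two values $g(z\pm\tau)=a(z)\pm\rho/2$.

(b) Suppose that $u\ge0$, and put $\Delta=g(z^*)-g(z+\tau)$. Then
$$\mu-a(z)\ge g(z^*)-\zeta-g(z+\tau)+\rho/2=\Delta+\delta.$$
Since $z^*=z+u\tau$ and $g$ is monotone, $(u-1)\Delta\ge0$. Therefore
$$(\mu-a(z))u\ \ge\ \Delta+\delta u\ \ge\ g(z^*)-g(z)-\rho+\delta u.$$
If $u<0$, put $\Delta=g(z-\tau)-g(z^*)$. Then $a(z)-\mu\ge\Delta+\delta$, $(|u|-1)\Delta\ge0$, and $\Delta\ge g(z)-g(z^*)-\rho$. These give (3) in the same way.

For (2), use the identity
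$$\sigma(z+\tau)-\sigma(z-\tau)=\frac{\sinh\tau}{\cosh z+\cosh\tau}.$$
This equals $\rho$ exactly when $\sqrt{1-\rho^2}\,\sinh(\tau-\operatorname{artanh}\rho)=\rho\cosh z$. That gives the formula for $\tau$, which is even. Also, $V-a(z)$ equals $\sigma(\tau-z)-\delta$ when $\tilde Y=1$, and $-(\sigma(\tau+z)-\delta)$ when $\tilde Y=-1$. ∎

### A.3 Proof of Theorem 1

Let $\psi(z,v)=(v-a(z))/\tau(z)$. By Lemma 1(a) and $|v-a|\le2$, we have $|\psi|\le4/\rho$. Moreover, $\psi$ is Lipschitz in $z$ with constant $2/\rho+8/\rho^2\le10/\rho^2$. By (2), $D_t(i)\tilde y^i=\psi(H_{t-1}(x^i),V^i)$.

All iterates lie in $r\cdot\operatorname{conv}(\mathcal H)$. Each update lowers the empirical window risk by at least
$$\eta\varepsilon-\frac12\cdot\frac{10}{\rho^2}(2r\eta)^2=\frac{\varepsilon^2\rho^2}{80r^2}.$$
The risk starts at $0$ and is at least $-4r/\rho$. This bounds the number of updates.

Put $G_H=\psi(H(X),V)\,(H^*(X)-H(X))$. Since $H^*\in r\cdot\operatorname{conv}(\mathcal H)$, steps 2 and 3 show that the empirical mean of $G_H$ is at most $\varepsilon$ at termination.

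As a function of $H(X)\in[-r,r]$, the quantity $G_H$ is $24r/\rho^2$-Lipschitz and bounded by $8r/\rho$. The class $r\cdot\operatorname{conv}(\mathcal H)$ has Rademacher complexity at most $r\sqrt{2\log|\mathcal H|/m}$. Symmetrization, contraction and McDiarmid's inequality therefore give $\mathbb EG_H\le2\varepsilon$ with probability at least $1-\beta$. By (3), $\mathbb EG_H\ge\operatorname{err}(\sigma\circ H)-\rho$. ∎

### A.4 Proof of Theorem 2 and Corollary 1

The derivative of $\ell$ in $z$ is bounded and continuous, so we may differentiate under the expectation. With $z=\langle\theta,X\rangle$ and $z^*=\langle\theta^*,X\rangle$,
$$\langle\nabla R(\theta),\theta-\theta^*\rangle=\mathbb E\Big[(\mu(X)-a(z))\frac{z^*-z}{\tau(z)}\Big].$$
Applying (3) gives (4). At a stationary point, this inner product is at most $0$.

For Corollary 1(a), we have $\delta=\rho/4$, so the expectation in (4) is at most $4$. Since $\operatorname{artanh}\rho=\operatorname{arsinh}(\rho/\sqrt{1-\rho^2})$ and $\operatorname{arsinh}t\le t$ for $t\ge0$,
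$$\tau(z)\le\frac{\rho(1+\cosh z)}{\sqrt{1-\rho^2}}=\frac{\rho}{2\sigma'(z)\sqrt{1-\rho^2}}.$$
The quantity in (a) is thus at most $2\rho/\sqrt{1-\rho^2}$. This is at most $6p$, because $\rho\le5p/2\le1/2$.

For (b), $\sigma'\ge1/10$ on $[-2,2]$. Applying the assumption in the direction of $\hat\theta-\theta^*$ gives
$$\rho\ge\operatorname{err}(\hat\theta)\ge\frac\kappa{10}\min\{1,\ c\|\hat\theta-\theta^*\|\}.$$
Since $\rho<\kappa/10$, the minimum is its second argument. ∎

### A.5 Proof of Theorems 3 and 4(a)

The proof has three steps:

1. We isolate two properties of an online learner that works inside an ellipsoid.
2. We construct such a learner for a known link and for an unknown link.
3. We show that each run either predicts accurately or shrinks the ellipsoid.

**Step 1: the two properties.** There is a target $w^*\in\mathbb R^D$ with $\|w^*\|\le W$, where $W\ge2$ is known. The algorithm works in *epochs* of $T$ rounds. Each epoch has an ellipsoid $E=\{w:\|w-c\|_M\le1\}$, where $\|v\|_M^2=v^\top Mv$. Initially $c=0$ and $M=W^{-2}I$. Write $\|\cdot\|_*=\|\cdot\|_{M^{-1}}$ and $K=24D/\varepsilon^2$.

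Before round $t$, the learner fixes a point $w_t\in E$, functions $f_t,a_t$ with values in $[-\frac12,\frac32]$, and a map $\phi_t$ into $\mathbb R^D$ with $\|\phi_t\|\le K$. It then draws a fresh example $(X_t,V_t)$ and sets
$$m_t=\min\{1,\ K/\|\phi_t(X_t)\|_*\},\qquad\xi_t=m_t\,(V_t-a_t(X_t))\,\phi_t(X_t).$$
Thus $\|\xi_t\|_*\le2K$. With $u_t(x)=\langle\phi_t(x),w^*-w_t\rangle$, we require, for a constant $B$,
$$(\mu-a_t)u_t\ge|f_t-s|-B+\varepsilon|u_t|\quad\text{pointwise},\tag{5}$$
$$\sum_{t\le T}\langle\xi_t,w-w_t\rangle\le2K\sqrt T\quad\text{for all }w\in E.\tag{6}$$
We will obtain expected error $B+O(\varepsilon)$, so we may assume that $B\le1$.

**Step 2a: known link.** Take $w^*=\theta^*$, $W=r$ and $B=\rho=2\zeta+2\varepsilon$. If the link varies by at most $\rho$, any output will do. Otherwise, with $z=\langle w_t,x\rangle$, let
$$f_t(x)=g(z),\qquad a_t(x)=a(z),\qquad\phi_t(x)=x/\tau(z).$$
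Then $\|\phi_t\|\le1/\varepsilon$, and (5) is (3).

Start each epoch at $w_1=c$. Let $w_{t+1}$ be the $M$-norm projection of $w_t+\eta M^{-1}\xi_t$ onto $E$, where $\eta=1/(2K\sqrt T)$. This projection is a radial rescaling about $c$. Telescoping $\|w_t-w\|_M^2$ (Zinkevich, 2003) bounds the sum in (6) by $1/(2\eta)+2\eta K^2T=2K\sqrt T$.

**Step 2b: unknown link.** Let $b_j=-\frac12+j\varepsilon$ for $0\le j\le2/\varepsilon$, and let $\lambda_j(b)=\max\{0,1-|b-b_j|/\varepsilon\}$. These functions sum to $1$ on $[-\frac12,\frac32]$. Define
$$\Phi(b,x)=\big(\lambda_j(b)\,(x,1)\big)_j\in\mathbb R^D,\qquad D=(d+1)(2/\varepsilon+1).$$
We take $w_t=0$ throughout. Step 3 will keep $c=0$.

Let $S_t=\sum_{i\le t}\xi_i$ within the epoch. Given $x$, consider the piecewise linear function $b\mapsto S_{t-1}^\top M^{-1}\Phi(b,x)$ on $[-\frac12,\frac32]$. Let $a_t(x)$ be its smallest zero. If it has no zero, take $\frac32$ when it is positive and $-\frac12$ when it is negative. Set $f_t=a_t$ and $\phi_t(x)=\Phi(a_t(x),x)$, so that $\|\phi_t\|\le\sqrt2$.

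In every case $S_{t-1}^\top M^{-1}\xi_t\le0$. Hence $\|S_T\|_*^2\le4K^2T$, which gives (6).

To define $w^*$, take $\rho=2\zeta+4\varepsilon$ and $B=3\rho/2+\varepsilon=3\zeta+7\varepsilon$. Replace $g$ outside $[-r,r]$ by its continuous extension of slope $1$, which does not change $s$. By Lemma 1(a), there are points $z_j$ with $a(z_j)=b_j$. Since $g(z_j)\in[-1,2]$, we have $|z_j|\le r+2$.

Let block $j$ of $w^*$ be $(\theta^*,-z_j)/\tau(z_j)$. Then we may take $W=O(r\varepsilon^{-3/2})$. Put $U_j=(\langle\theta^*,x\rangle-z_j)/\tau(z_j)$. Lemma 1, with $\delta=2\varepsilon$, gives
$$(\mu-b_j)U_j\ge|s-b_j|-3\rho/2+2\varepsilon|U_j|.$$
If $\lambda_j(b)>0$, then $|b-b_j|\le\varepsilon$, and so
$$(\mu-b)U_j\ge|s-b|-B+\varepsilon|U_j|.$$
Take $b=a_t(x)$ and average with weights $\lambda_j(b)$. Since $u_t=\sum_j\lambda_j(b)U_j$, this proves (5).

**Step 3: the outer loop.** At the end of an epoch, let $\mathcal I=\{t:m_t<1\}$. If $|\mathcal I|\le\varepsilon T$, stop and output $f_t$ for a uniformly random round $t$ of this epoch. For a known link, this means outputting $w_t$.

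Otherwise, set $v_t=\phi_t(X_t)/\|\phi_t(X_t)\|_*$ for $t\in\mathcal I$, and let
$$q(w)=\|w-c\|_M^2+\frac3{|\mathcal I|}\sum_{t\in\mathcal I}\langle v_t,w-w_t\rangle^2,\qquad A=M+\frac3{|\mathcal I|}\sum_{t\in\mathcal I}v_tv_t^\top.$$
The next epoch uses $c'=\arg\min q$ and $M'=A/(1+\frac1{2D})$. If $c$ and all the $w_t$ are zero, then $c'=0$.

*Termination.* The matrix $M^{-1/2}(A-M)M^{-1/2}$ is positive semidefinite with trace $3$. Hence
$$\det M'\ge4e^{-1/2}\det M\ge2\det M.$$
For $t\in\mathcal I$ we have $\|\phi_t(X_t)\|_*>K\ge\|\phi_t(X_t)\|$. So $\|v_t\|\le1$ and $\operatorname{tr}M'\le\operatorname{tr}M+3$. After $n$ updates, the arithmetic–geometric mean inequality gives
$$2^nW^{-2D}\le\det M\le(1+3n/D)^D.$$
There are therefore at most $n_0=O(D\log W)$ epochs.

*Correctness.* Take $T=\lceil CK^2\varepsilon^{-2}\log(2n_0/\varepsilon)\rceil$ for a large constant $C$. Suppose that $w^*\in E$ at the start of an epoch. Then $|m_tu_t(X_t)|\le2K$, so the terms $m_tu_t(X_t)(V_t-\mu(X_t))$ are martingale differences bounded by $4K$.

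Write $e_t=|f_t(X_t)-s(X_t)|\le\frac32$. Its conditional mean given the past is $\operatorname{err}(f_t)$. Multiply (5) by $m_t$, sum over $t$, and use (6). By Azuma's inequality, with probability at least $1-\varepsilon/n_0$,
$$\sum_tm_te_t+\varepsilon\sum_tm_t|u_t(X_t)|\le(B+\varepsilon)T\le2T,\qquad\sum_t\operatorname{err}(f_t)\le\sum_te_t+\varepsilon T.\tag{7}$$

If the algorithm stops, then (7) gives $\frac1T\sum_t\operatorname{err}(f_t)\le B+4\varepsilon$.

If it continues, then for $t\in\mathcal I$ we have $m_t|u_t(X_t)|=K|\langle v_t,w^*-w_t\rangle|$ and $|\langle v_t,w^*-w_t\rangle|\le2$. By (7) and $|\mathcal I|>\varepsilon T$,
$$\frac1{|\mathcal I|}\sum_{t\in\mathcal I}\langle v_t,w^*-w_t\rangle^2\le\frac4{K\varepsilon^2}=\frac1{6D}.$$
Since $q(w)=\|w-c'\|_A^2+q(c')$ and $q(c')\ge0$, we obtain
$$\|w^*-c'\|_A^2\le q(w^*)\le1+\frac1{2D}.$$
So $w^*$ lies in the next ellipsoid.

A union bound over the epochs shows that, with probability at least $1-\varepsilon$, the last epoch has average error at most $B+4\varepsilon$. The expected error of the output is thus at most $B+6\varepsilon$. The algorithm uses $n_0T=\tilde O(D^3\varepsilon^{-6}\log W)$ examples, and $\operatorname{poly}(D)$ operations for each. ∎

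### A.6 Proof of Theorem 4(b)

We use part (a) as a teacher. A single-index model that is far from the teacher will yield a direction of progress toward the truth.

**Setup.** Run the algorithm of Appendix A.5 with a smaller accuracy parameter. Average the predictors of its last epoch, clip to $[0,1]$, and round to multiples of $\varepsilon$. With probability at least $1-\varepsilon$, this gives a function $h$ with $\operatorname{err}(h)\le3\zeta+2\varepsilon$. Condition on that event, so that $\mathbb E|\mu-h|\le4\zeta+2\varepsilon$.

Now let $b_j=j\varepsilon$ for $1\le j\le J=1/\varepsilon$. Let $\mathcal C$ be the convex set of all $w=(\theta,c_1,\dots,c_J)$ with $\|\theta\|\le r$ and $-r-2\le c_1\le\dots\le c_J\le r+2$. Each $w\in\mathcal C$ defines the single-index model
$$f(x)=\varepsilon\cdot\#\{j:\langle\theta,x\rangle\ge c_j\}.$$

Take $\rho=2\zeta+2\varepsilon$, which we may assume is at most $1$. Extend $g$ as in Step 2b, and choose $z_j$ with $a(z_j)=b_j$. Since $a$ is nondecreasing, $w^*=(\theta^*,z_1,\dots,z_J)$ lies in $\mathcal C$. With $B=4\zeta+3\varepsilon$, Lemma 1 and (1) give
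$$(\mu-b_j)(\langle\theta^*,x\rangle-z_j)\ge\tau(z_j)\,(|\mu-b_j|-B),\qquad\tau(z_j)\ge\varepsilon.\tag{8}$$

**A stopping test.** Fix $w\in\mathcal C$. Call level $j$ *disputed* at $x$ if $f(x)<b_j\le h(x)$ or $h(x)<b_j\le f(x)$. Let $e(x)=\operatorname{sign}(h(x)-f(x))$. At a disputed level,
$$e(x)(\langle\theta,x\rangle-c_j)\le0.\tag{9}$$

Let $\omega_j(x)$ be the uniform probability weights on the disputed levels, and zero on the others. When there are disputed levels, their mean is $(f+h+\varepsilon)/2$. Therefore
$$\Gamma:=\sum_j\mathbb E\big[\omega_j\,\big(e\,(V-b_j)-B-\varepsilon\big)\big]\ \ge\ \tfrac12\mathbb E|h-f|-\mathbb E|\mu-h|-B-\tfrac32\varepsilon.$$
If $\Gamma\le2\varepsilon$, then $\mathbb E|h-f|\le16\zeta+17\varepsilon$, and so $\operatorname{err}(f)\le19\zeta+19\varepsilon$.

Split $\Gamma$ into $N=O(r/\varepsilon^3)$ pieces. A piece fixes $j$, the sign $e$, and an interval of length $\varepsilon^2/2$ containing $\langle\theta,X\rangle-c_j$. Estimate every piece to within $\varepsilon/(2N)$ from fresh examples. If no estimate exceeds $3\varepsilon/(2N)$, then $\Gamma\le2\varepsilon$, and we output $f$.

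**Progress.** Otherwise we have found a piece whose value is at least $\varepsilon/N$. Let $\omega$ be $\omega_j$ restricted to it, so that
$$e\,\mathbb E[\omega(V-b_j)]\ge(B+\varepsilon)\,\mathbb E\omega+\varepsilon/N.\tag{10}$$
Put $\xi=\mathbb E[\omega(V-b_j)\,(X,-\mathbf e_j)]$, where $\mathbf e_j$ is the $j$th coordinate vector of $\mathbb R^J$. By (8) and (10),
$$\langle\xi,w^*\rangle\ge\varepsilon^2\,\mathbb E\omega+\varepsilon^2/N.$$
On the piece, $\langle\theta,X\rangle-c_j$ is within $\varepsilon^2/2$ of a constant $k$ with $ek\le0$, by (9). By (10), $k\,\mathbb E[\omega(V-b_j)]\le0$. Hence $\langle\xi,w\rangle\le\varepsilon^2\,\mathbb E\omega$, and
$$\langle\xi,w^*-w\rangle\ge\varepsilon^2/N.$$

Set $\kappa=\varepsilon^2/(2N)$. An empirical mean over polynomially many examples gives $\hat\xi$ with $\|\hat\xi\|\le3$ and $\|\hat\xi-\xi\|\le\kappa/\operatorname{diam}\mathcal C$. Then $\langle\hat\xi,w^*-w\rangle\ge\kappa$.

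Replace $w$ by the projection of $w+\kappa\hat\xi/9$ onto $\mathcal C$, which consists of a rescaling and a bounded isotonic regression. This lowers $\|w-w^*\|^2$ by at least $\kappa^2/9$. So there are at most $9(\operatorname{diam}\mathcal C)^2/\kappa^2=\operatorname{poly}(r/\varepsilon)$ steps, and we cap the algorithm at that number. Polynomial sample sizes make all estimates simultaneously accurate with probability at least $1-\varepsilon$. ∎

### A.7 Proof of Proposition 2

For the lower bound, let $X$ be a fixed unit vector. The two logistic models with $s=\frac12\pm\zeta$ both admit $\mu=\frac12$, and then they produce identical observations. Any prediction has average error at least $\zeta$ over the two.

The upper bound follows the idea of Bousquet et al. (2019). Discretize $\theta$, and approximate links by staircases with $O(1/\varepsilon)$ steps located on an $O(\varepsilon)$-grid. This gives an $\varepsilon$-net $\mathcal N$ of all models in the supremum norm, with $\log|\mathcal N|=O((d+1/\varepsilon)\log(r/\varepsilon))$.

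Start from $f=\frac12$. On fresh examples, estimate $c_h=\mathbb E[\operatorname{sign}(f-h)(f-V)]$ to within $\varepsilon$ for every $h\in\mathcal N$. If some estimate exceeds $2\varepsilon$, replace $f$ by $f-\varepsilon\operatorname{sign}(f-h)$, clip to $[-\frac12,\frac32]$, and repeat. Each step lowers $\mathbb E(f-V)^2$ by at least $\varepsilon^2$, so there are at most $\varepsilon^{-2}$ steps.

At the end, take $h\in\mathcal N$ within $\varepsilon$ of $s$. Then
$$\mathbb E|f-h|\le c_h+\mathbb E|\mu-h|\le\zeta+4\varepsilon.$$
Hence $\operatorname{err}(f)\le\zeta+5\varepsilon$. By Hoeffding's inequality, the stated number of examples makes all estimates accurate with probability at least $1-\varepsilon$. ∎

### A.8 Proof of Theorem 5

The proof has three steps:

1. We build a rapidly oscillating one-dimensional logistic model.
2. We use the noise to cancel its low frequencies, and hide it along an unknown direction.
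3. We show that the algorithm's output cannot correlate with the oscillation.

Implicit constants in $O(\varepsilon)$ are absolute. All other constants may depend on $p$ and $\varepsilon$.

**Lemma 2.** *Fix $0<2\varepsilon<\nu<1$, and let $G$ be standard normal. For all large $\Omega$, there is a polynomial $P(t)=-\Lambda\prod_{i\le k}(t-t_i)$, with $k=O(\Omega)$, $|t_i|=O(1)$ and $\log\Lambda=O(\Omega\log\Omega)$, such that $S=\sigma\circ P$ has a decomposition $S=\bar S+F$ satisfying:*

*(i) $-\varepsilon\le\bar S\le\nu-\varepsilon$ everywhere, and $\mathbb E|\bar S(G)-\nu|\le5\varepsilon$;*

*(ii) $\mathbb E\min\{S(G),1-S(G)\}\le\varepsilon$;*

*(iii) $|\mathbb E\,F(G)F(G')|=O(e^{-\Omega^2/2})$ whenever $G,G'$ are jointly normal, standard, and have correlation in $[-\frac12,\frac12]$.*

*Proof.* Choose $L$ with $\mathbb P(|G|>L)\le\varepsilon$. Let $\chi$ equal $\nu-2\varepsilon$ on $[-L,L]$, vanish outside $[-L-1,L+1]$, and be linear in between. Fix a real Schwartz function $\Psi$ whose Fourier transform equals $1$ on $[-1,1]$, and put $\Psi_\Omega(t)=\Omega\Psi(\Omega t)$.

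Cut $[-L-1,L+1]$ into $k/2$ cells of equal length $h$, with $k=O(\Omega)$ large enough that $2h\Omega\|\Psi'\|_1\le\varepsilon/2$. In each cell, take the initial subinterval whose length is the integral of $\chi$ over that cell. Let $J$ be the union of these disjoint intervals, with endpoints $t_1<\dots<t_k$. Put $\Lambda=(2k/h)^k$.

The polynomial $P$ is positive exactly on the interior of $J$, and $|P(t)|\ge\Lambda\min_i|t-t_i|^k$. Hence
$$\|S-\mathbf 1_J\|_1\le\sum_i\int e^{-\Lambda|t-t_i|^k}\,dt\le2k\Lambda^{-1/k}=h.$$
This gives (ii) for large $\Omega$.

The function $\mathbf 1_J-\chi$ integrates to zero on each cell, so $|\int_{-\infty}^t(S-\chi)|\le2h$ for all $t$. Let $\bar S=S*\Psi_\Omega$. Integration by parts and the 1-Lipschitz property of $\chi$ give
$$|\bar S-\chi|\le2h\Omega\|\Psi'\|_1+\Omega^{-1}\!\int|t\,\Psi(t)|\,dt\le\varepsilon$$
for large $\Omega$. This gives (i).

Finally, $F=S-\bar S$ has $\|F\|_1=O(1)$. Its Fourier transform is therefore bounded, and it vanishes on $[-\Omega,\Omega]$. The characteristic function of $(G,G')$ is at most $e^{-(\omega^2+\omega'^2)/4}$. Fourier inversion of the Gaussian density yields
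$$|\mathbb E\,F(G)F(G')|\le O(1)\Big(\int_{|\omega|>\Omega}e^{-\omega^2/4}\,d\omega\Big)^2=O(e^{-\Omega^2/2}).\qquad∎$$

**The instances.** Take $\varepsilon$ small in terms of $p$. We choose $b$ and $\nu$ with $(1-b)\nu=2\zeta$:

- For (a), $b=0$ and $\nu=2\zeta\le\frac12$.
- For (b), $b=(\frac12-\zeta+\varepsilon)/(1+\varepsilon)$ and $\nu=2p(1+\varepsilon)<1$.

Put $\mu_0=b+\zeta-(1-b)\varepsilon$. In case (b), $\mu_0=\frac12$.

Let $n=\lceil\Omega^2\rceil$ and $Z\sim N(0,I_n)$. For a unit vector $v$, define
$$s_v=b+(1-b)S(\langle v,Z\rangle),\qquad\mu_v=\mu_0+(1-b)F(\langle v,Z\rangle).$$
By (i), $\mu_v-s_v=\zeta-(1-b)(\bar S+\varepsilon)\in[-\zeta,\zeta]$. So, by (1), $\mu_v$ arises from admissible flips. In case (b) we also use the reflected pair $(1-s_v,\,1-\mu_v)$.

To realize these as linear models, put $X=(1,Z)^{\otimes k}/(1+4n)^{k/2}$ when $\|Z\|^2\le4n$, and
$$\theta^*=-\Lambda(1+4n)^{k/2}\bigotimes_{i\le k}(-t_i,v).$$
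Then $\|X\|\le1$, $X$ determines $Z$, and $\langle\theta^*,X\rangle=P(\langle v,Z\rangle)$. The link is $b+(1-b)\sigma$. The reflected instance has link $(1-b)\sigma$ and parameter $-\theta^*$.

On the event $\|Z\|^2>4n$, which has probability at most $e^{-n/2}$, put $X=0$ and report the clean label. Compared with using $s_v$ and $\mu_v$ everywhere, this changes each query value and each error by at most $2e^{-n/2}$.

The dimension and $\|\theta^*\|$ are both $\exp(O(\Omega\log\Omega))$. Taking $\Omega$ to be a small multiple of $\log d/\log\log d$ makes both at most $d$, and we pad $X$ with zeros.

**Queries reveal nothing.** There are $N=\lfloor e^{n/16}\rfloor$ unit vectors with pairwise inner products in $[-\frac12,\frac12]$, because a random pair violates this with probability at most $2e^{-n/8}$. We choose $v$ from this set. Write $F_v=F(\langle v,Z\rangle)$ and $\eta=e^{-n/100}$. Choose the constant $c$ so that $Q\le1/\eta$.

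Fix a function $\varphi(Z)$ with $|\varphi|\le2$, and suppose that $m$ of the vectors satisfy $|\mathbb E\,F_v\varphi|>\eta/2$. Sum the corresponding $F_v$ with suitable signs. The Cauchy–Schwarz inequality, $|F|\le2$ and (iii) give
$$m\eta/2\le2\big(4m+m^2\,O(e^{-\Omega^2/2})\big)^{1/2}.$$
Hence $m=O(\eta^{-2})$.

Let the *null* distribution have the same law of $X$, with $\tilde Y$ independent of $X$ and $\mathbb EV=\mu_0$. For a query $\phi$, the null expectation and the expectation under instance $v$, reflected or not, differ by at most
$$\big|\mathbb E\,F_v\,(\phi(X,1)-\phi(X,-1))\big|+2e^{-n/2}.$$
The oracle returns the null expectation whenever the tolerance allows it, and the true expectation otherwise.

Fix the algorithm's coins and run it against null answers. This determines at most $1/\eta$ queries and an output $f$, which we may clip to $[0,1]$. Apply the counting bound to these queries, and to the two functions $|f-1|-|f-b|$ and $|f|-|f-1+b|$. For all but a fraction $O(\eta^{-3}/N)=o(1)$ of the vectors $v$, the algorithm outputs the same $f$ on instance $v$ and on its reflection, and both functions have correlation at most $\eta$ with $F_v$. Fix such a $v$.

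**The error.** Pointwise,
$$|f-s_v|\ge(1-S)|f-b|+S\,|f-1|-2\min\{S,1-S\}.$$
Take expectations and bound the last term by (ii). In the first two terms, replacing $S$ by $\bar S$ costs at most $\eta$. Replacing $\bar S$ by $\nu$ then costs at most $5\varepsilon$, by (i). Thus
$$\operatorname{err}(f)\ge\mathbb E\big[(1-\nu)|f-b|+\nu|f-1|\big]-O(\varepsilon).$$

In case (a), $b=0$ and $\nu\le\frac12$, so the bracket is at least $\nu=2\zeta$.

In case (b), the reflected instance satisfies the same bound with $1-f$ in place of $f$. The average of the two brackets is at least
$$(1-\nu)\big(\tfrac12-b\big)+\tfrac\nu2\ \ge\ (1-2p)\zeta+p-O(\varepsilon)=(3-4p)\zeta-O(\varepsilon).$$

Averaging over the coins, over $v$ and, in case (b), over the reflection gives one instance with the stated expected error. ∎
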